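# An Elementary Proof of the Observability Lower Bound for Target Tracking with Range Sensors and its Application to Sensor Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the lower bound of Zhou and Tokekar on the inverse condition number of the observability matrix for a planar target of bounded speed tracked by stationary range sensors. As in their proof, the matrix contains one row for each sensor and one row for the unknown velocity. We prove the bound with a single chain of inequalities, without Weyl's inequalities or any eigenvalue computation.

The same chain shows that the bound equals the worst case over all velocities obeying the speed limit. We also include a short counting proof, along classical lines, that greedy assignment of sensor pairs is a $1/3$-approximation for nonnegative values when there are at least twice as many sensors as targets.

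## I. Introduction

How well a target can be tracked depends on where the sensors are relative to it. Observability makes this dependence precise. The rank test of Hermann and Krener [3] certifies that a state is locally recoverable, and condition numbers, as used by Krener and Ide [4], grade how well. For range measurements, Gadre and Stilwell [5] and Arrichiello et al. [6] applied observability analysis to underwater vehicles, and Williams and Sukhatme [7] applied it to multi-robot tracking.

Zhou and Tokekar [1] considered a target whose velocity is hidden from the sensors, so that one row of the observability matrix is unknown. Their main result [1, Theorem 1], restated in [2], bounds the inverse condition number using only the known rows and a speed limit. The proof in [1] passes to Gram matrices, invokes the Weyl and dual Weyl inequalities, computes the spectrum of the velocity term, and converts back to singular values. Both papers note that the bound is tight for a stationary target.

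Our first contribution is a direct proof of this theorem at full strength (Section III). We apply the matrix to a unit vector and bound the length of the result on both sides. The device is not new: it is the textbook argument behind the extreme cases of Weyl's inequalities [8, Ch. 4]. The simplification is that, applied to the observability matrix itself, it replaces all four steps above. Finer estimates for appending a vector to a matrix are given by Chrétien and Darses [9], and Greif and Varah [10] study low-rank changes that minimize a condition number. We need neither.

Our second contribution is read off from the same inequalities. For every sensor layout and every speed limit, some admissible velocity attains the bound.

We then turn to the other headline result of [1], the $1/3$-approximation for assigning pairs of sensors (Section IV). For nonnegative values this is an instance of the classical greedy guarantee of Jenkyns [11] and Korte and Hausmann [12]. We give a standard counting proof, for which we claim no novelty, in place of the case analysis in [1], [2]. The two-sensor formulas and the submodularity results of [1] are not treated here.

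## II. Problem Formulation

A target at $o\in\mathbb R^2$ is observed by $N\ge1$ stationary sensors at positions $p_1,\dots,p_N$, all different from $o$. The model is

$$
\dot o=u,\qquad z_i=\tfrac12\|o-p_i\|^2,\qquad \|u\|\le U, \tag{1}
$$

where all norms are Euclidean. The speed limit $U\ge 0$, written $u_{o,\max}$ in [1], is known. The velocity $u$ is not.

With $u$ held fixed, the gradients of $z_i$ and of its first Lie derivative are $(o-p_i)^T$ and $u^T$. The gradients of the higher Lie derivatives vanish. Following [1, Eq. (5)], we list the velocity row once and define

$$
A=\begin{bmatrix}(o-p_1)^T\\ \vdots\\ (o-p_N)^T\end{bmatrix},
\qquad
O(o,u)=\begin{bmatrix}A\\ u^T\end{bmatrix}. \tag{2}
$$

The known block $A$ is called $O(o)$ in [1].

For a nonzero matrix $B$ with two columns, the extreme singular values and the inverse condition number are

$$
\sigma_{\min}(B)=\min_{\|x\|=1}\|Bx\|,\qquad
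\sigma_{\max}(B)=\max_{\|x\|=1}\|Bx\|,\qquad
C^{-1}(B)=\frac{\sigma_{\min}(B)}{\sigma_{\max}(B)}. \tag{3}
$$

This agrees with the description by eigenvalues $\lambda_1\le\lambda_2$ of $B^TB$, since $\|Bx\|^2=\lambda_1x_1^2+\lambda_2x_2^2$ in an orthonormal eigenbasis. We abbreviate $m=\sigma_{\min}(A)$ and $M=\sigma_{\max}(A)$. Note that $M>0$, because $o\ne p_1$.

With several targets, we also consider the following problem from [1].

**Problem 1 (Unique Pair Assignment).** There are $L\ge 1$ targets and $N\ge2L$ sensors. Each triple consisting of two distinct sensors and a target has a value $\omega\ge0$. Choose $L$ pairwise disjoint triples of maximum total value.

## III. Bounding the Observability

The following is Theorem 1 of [1], where it is stated for $N\ge2$.

**Theorem 1.** *For the system (1), the matrix (2), and every velocity with $\|u\|\le U$,*

$$
C^{-1}(O(o,u))\ \ge\ \frac{m}{\sqrt{M^2+U^2}}. \tag{4}
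$$

The proofs for this section are in the appendix. Applying the theorem with $U=\|u\|$ also gives the form of the bound in terms of the actual speed [1, Eq. (21)].

We next show that no better bound can be obtained from the positions and the speed limit.

**Theorem 2.** *In the setting of Theorem 1, let $v$ be a unit vector with $\|Av\|=M$. Then $u=Uv$ gives equality in (4). Hence*

$$
\min_{\|u\|\le U}C^{-1}(O(o,u))=\frac{m}{\sqrt{M^2+U^2}}. \tag{5}
$$

Thus a worst-case target moves at full speed in the direction that the sensors already measure best.

**Remark 1.** Theorems 2 and 3 of [1] follow at once. With one sensor, a unit vector perpendicular to $o-p_1$ shows that $m=0$, so the bound is zero wherever the sensor is placed. When $m>0$, the bound equals $\big((M/m)^2+(U/m)^2\big)^{-1/2}$, so it increases when both $m/M$ and $m$ increase.

**Remark 2.** The unreduced matrix [1, Eq. (4)] repeats the row $u^T$ once for each sensor. It has the same rank as (2), but in general different singular values. It maps $x$ to a vector of squared length $\|Ax\|^2+N(u^Tx)^2$, as does $O(o,\sqrt N\,u)$. By (5), its worst case is therefore $m/\sqrt{M^2+NU^2}$. The bound (4), here and in [1], must be read as a statement about the matrix (2).

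## IV. Assignment Algorithm

The greedy algorithm of [1] runs for $L$ rounds. In each round it picks an available triple of largest value and deletes that triple's two sensors and its target. Since $N\ge2L$, a triple is available in every round.

**Theorem 3** ([1, Theorem 6]; cf. [11], [12]). *For Problem 1, where $\omega\ge0$ and $N\ge 2L$, the greedy algorithm collects at least one third of the optimal value.*

*Proof.* List the triples of an optimal solution in order of value, $a_1\ge\dots\ge a_L$, and set $a_j=0$ for $j>L$. Let $g_k$ be the value collected in round $k$, where $k\le\lceil L/3\rceil$, so that $3k-2\le L$.

Only $3k-3$ sensors and targets are deleted before round $k$. The first $3k-2$ optimal triples are disjoint, so one of them is still available. Hence

$$
3g_k\ \ge\ 3a_{3k-2}\ \ge\ a_{3k-2}+a_{3k-1}+a_{3k}.
$$

Summing over $k\le\lceil L/3\rceil$ shows that these rounds collect at least a third of the optimum. The remaining rounds add nonnegative values. ∎

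Nonnegativity is implicit in [1] and cannot be dropped, as a single triple of value $-1$ shows. It holds for the bound (4), and Theorem 2 gives that choice of $\omega$ an exact meaning.

**Corollary 1.** *Consider $L$ targets obeying (1), with given positions and separate speed limits $U_1,\dots,U_L$, and $N\ge2L$ sensors. Score an assignment by the minimum, over all admissible velocities, of the sum of the $L$ inverse condition numbers. If $\omega$ is the right side of (4) for the corresponding pair and target, the greedy assignment scores at least one third of the best score.*

*Proof.* Each velocity appears in only one summand, so the minimum can be taken term by term. By (5), the score is the total $\omega$-value. Now apply Theorem 3. ∎

## V. Illustrative Example

Place the target at the origin and two sensors at $(2,0)$ and $(0,1)$, with $U=1$. Then $M=2$ and $m=1$, so the bound is $1/\sqrt5$.

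| Velocity $u$ | $\lVert O(o,u)x\rVert^2$ | $C^{-1}(O(o,u))$ |
|---|---|---|
| $(0,1)$ | $4x_1^2+2x_2^2$ | $1/\sqrt2$ |
| $(0,0)$ | $4x_1^2+x_2^2$ | $1/2$ |
| $(1,0)$ | $5x_1^2+x_2^2$ | $1/\sqrt5$ |

The last velocity is the one given by Theorem 2. For that velocity the unreduced matrix gives $6x_1^2+x_2^2$, and hence $1/\sqrt6$, in agreement with Remark 2.

## VI. Conclusion

The lower bound of Zhou and Tokekar follows from one observation: the velocity row adds between $0$ and $U^2$ to the squared length of the image of any unit vector. In the plane, a single velocity realizes both extremes in the two directions that matter, so the bound is the exact worst case. These statements concern one instant and given positions. We have not addressed errors in the position estimate or observability along a trajectory.

## Appendix

### Proof for Theorem 1

For every unit vector $x$ we have $m\le\|Ax\|\le M$ by (3), and $0\le(u^Tx)^2\le U^2$ by Cauchy–Schwarz. Therefore

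$$
m^2\ \le\ \underbrace{\|Ax\|^2+(u^Tx)^2}_{=\ \|O(o,u)\,x\|^2}\ \le\ M^2+U^2. \tag{6}
$$

So $\sigma_{\min}(O(o,u))\ge m$ and $\sigma_{\max}(O(o,u))\le\sqrt{M^2+U^2}$. Dividing gives (4). ∎

### Proof for Theorem 2

For any orthonormal pair $x,y$ in the plane, Pythagoras' theorem applied to each row of $A$ gives

$$
\|Ax\|^2+\|Ay\|^2=\sum_{i=1}^N\|o-p_i\|^2 .
$$

The right side does not depend on the pair. Since $v$ maximizes $\|Ax\|$, a unit vector $w\perp v$ minimizes it, so $\|Aw\|=m$.

With $u=Uv$, the middle of (6) equals $m^2$ at $x=w$ and $M^2+U^2$ at $x=v$. Both ends of (6) are attained, so equality holds in (4). ∎
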